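\documentclass[12pt]{article}
\usepackage{array,amsthm,amssymb,amsmath,cite}
\usepackage{algorithmic,algorithm}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Tight Iteration Bounds for Three Basic Procedures With and Without Limited Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We determine the worst-case iteration counts of three basic procedures of the projection and rescaling algorithm, started at a vertex, on $m$-dimensional subspaces of $\R^n$ with $16\le m\le n/2$. Gutman's limited support versions all take $\Theta(m^2n)$ iterations. The original Perceptron and Von Neumann schemes take $\Theta(mn^2)$, which improves the known bound $O(n^3)$. The original away-step scheme takes $\Theta(n^3)$ even for fixed $m$. This last lower bound uses an infeasible instance and a particular tie-breaking rule. The others hold on feasible instances under every rule.
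\end{abstract}

\section{Introduction}

The projection and rescaling algorithm of Pe\~na and Soheili \cite{PenaS17}, which builds on work of Chubanov \cite{Chubanov15}, addresses the problem
\begin{equation}\label{eq.feas}
\text{Find } p\in L\cap\R^n_{++}
\end{equation}
for a subspace $L\subseteq\R^n$ of dimension $m$. Let $P$ be the orthogonal projection onto $L$ and let $\Delta$ be the standard simplex. Between two rescalings the algorithm calls a \emph{basic procedure}, which searches for $x\in\Delta$ with
\begin{equation}\label{eq.stop}
Px>0\qquad\text{or}\qquad\|(Px)^+\|_2\le\frac{\|x\|_\infty}{3\sqrt n}.
\end{equation}
We call the second condition the \emph{cut test}. The Perceptron, Von Neumann, and Von Neumann with Away Steps schemes of \cite{PenaS17} achieve $\|Px_t\|_2^2=O(1/t)$. Since $\|x_t\|_\infty\ge1/n$, they stop within $O(n^3)$ iterations. Gutman \cite{Gutman18} adapts the Carath\'eodory reduction of Beck and Shtern \cite{BeckS17} to keep at most $m+1$ entries of $x_t$ nonzero. His \emph{limited support} schemes therefore stop within $O(m^2n)$ iterations.

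Comparing these bounds suggests that limiting the support saves a factor $(n/m)^2$. We show that Gutman's bound cannot be improved for any of his three schemes. We also show that the worst-case saving has order $(n/m)^2$ for only one of them. For the other two it has order $n/m$.

\begin{theorem}\label{thm.main}
Let $16\le m\le n/2$, and start the schemes of Section \ref{sec.upper} at the vertex $e_1$. The largest number of iterations, over all $m$-dimensional subspaces of $\R^n$ and all ways of breaking ties, is as follows, with absolute implied constants.
\begin{center}
\begin{tabular}{l|cc}
 & original & limited support\\\hline
Perceptron & $\Theta(mn^2)$ & $\Theta(m^2n)$\\
Von Neumann & $\Theta(mn^2)$ & $\Theta(m^2n)$\\
Von Neumann with Away Steps & $\Theta(n^3)$ & $\Theta(m^2n)$
\end{tabular}
\end{center}
The bound $\Omega(n^3)$ is proved for an infeasible instance of \eqref{eq.feas} and a particular tie-breaking rule. The other five lower bounds hold on feasible instances under every rule.
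\end{theorem}

The new parts are the six lower bounds and the upper bound $O(mn^2)$. Two consequences deserve mention.
\begin{enumerate}
\item \emph{A better cut test does not help the limited support schemes.} On our instances for them, no inequality $p_i\le c\|p\|_\infty$ with $c<1$ is valid on $L\cap\R^n_+$. The lower bound thus survives if the cut test is replaced by any test that certifies such an inequality, including those of Chubanov \cite{Chubanov15} and Roos \cite{Roos18}.
\item \emph{Away steps can make the worst case worse.} For fixed $m$ the Von Neumann scheme always stops in $O(n^2)$ iterations. With away steps and unfavorable ties it can take order $n^3$. Limiting the support then brings this down to order $n$.
\end{enumerate}

We know of no earlier lower bounds in terms of $m$ and $n$ for these procedures. The closest results concern the objective value of the Frank--Wolfe method. Canon and Cullum \cite{CanonC68} show that zigzagging can make its convergence sublinear, and zigzagging also drives our line search examples. The simplex example in \cite{Jaggi13} applies only while the iteration count is below the dimension. Neither result controls $\|x_t\|_\infty$, on which the cut test depends. Faster procedures of other kinds exist. The smooth perceptron \cite{PenaS17} takes $O(n^{3/2})$ iterations, a procedure of Li, Zhang and Roos \cite{LiZR18} takes $O(n^2)$, and Dadush, V\'egh and Zambelli \cite{DadushVZ16} use $O(m^2)$ Von Neumann steps between rescalings of a different type. Our lower bounds do not apply to those methods.

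Section \ref{sec.upper} defines the schemes and proves the upper bounds. Sections \ref{sec.limited} and \ref{sec.original} prove the lower bounds with and without limited support. Section \ref{sec.ext} lists open questions.

\section{Basic Procedures and Upper Bounds}\label{sec.upper}

Write $P=QQ^T$, where $Q\in\R^{n\times m}$ has orthonormal columns, and let $q_1,\dots,q_n$ be the columns of $Q^T$. Norms are Euclidean unless marked. We have $\|q_i\|\le1$ and $\sum_i\|q_i\|^2=m$. For $x\in\Delta$ put $z=Q^Tx$ and $F=\|z\|^2=\|Px\|^2$. We call $(Px)_i=\ip{q_i}{z}$ the \emph{score} of index $i$. The all-ones vector is $\one$, and $\oplus$ places subspaces on disjoint sets of coordinates.

\begin{algorithm}[H]
\caption{Perceptron (PER), Von Neumann (VN), and Away Steps (VNA)}
\begin{algorithmic}
\STATE $x_0=e_1$, $t=0$
\WHILE{$x_t$ satisfies neither condition in \eqref{eq.stop}}
\STATE Pick $j\in\argmin_i(Px_t)_i$ and $j'\in\argmax_{i:(x_t)_i>0}(Px_t)_i$
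\IF{the scheme is VNA and $(Px_t)_{j'}-F_t\ge F_t-(Px_t)_j$}
\STATE (Away Step) $x_{t+1}=x_t+\theta_t(x_t-e_{j'})$
\ELSE
\STATE (Regular Step) $x_{t+1}=x_t+\theta_t(e_j-x_t)$
\ENDIF
\STATE $t=t+1$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

PER uses $\theta_t=1/(t+1)$. In VN and VNA, $\theta_t\ge0$ minimizes $F_{t+1}$ subject to $x_{t+1}\in\Delta$. As in \cite{PenaS17}, the away index ranges over the support.

The limited support versions LSP, LSVN and LSVNA follow each step by a \emph{reduction}. This replaces $x$ by a point of $\Delta$ with the same $z$, supported on an affinely independent subset of the columns in the old support. Gutman's implementation may also reuse earlier columns whose weight has fallen to zero. Our lower bounds hold with that freedom as well.

Say that index $i$ \emph{triggers} at $x$ if $x_i>0$ and $x_i\ge3\sqrt n\|(Px)^+\|$. The cut test holds exactly when some index triggers. We use the following inequality from \cite{PenaS17}:
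\begin{equation}\label{eq.witness}
\ip px=\ip p{Px}\le\sqrt n\,\|(Px)^+\|\qquad\text{for }p\in L\cap\R^n_+\text{ with }\|p\|\le\sqrt n.
\end{equation}
Call $i$ \emph{safe} if some $p\in L\cap[0,1]^n$ has $p_i=1$. In the notation of \cite{PenaS20} this says $\sigma_i(L)=1$. By \eqref{eq.witness}, a safe index never triggers.

For VN and VNA it helps to write $x=y/S$ with $S=\|y\|_1$, scaled so that a step on index $i$ changes only $y_i$. We call $|y_i'-y_i|$ the \emph{size} of the step, where primes denote values after the step. Put
\[
\Phi=SF=\|Py\|^2/S.
\]
When we work with $y$, ``score'' means an entry of $Py$, and $\Phi$ takes the place of $F$ in the choice of step.

\begin{lemma}\label{lem.step}
Consider a step of VN or VNA on an index $i$ with $q_i\ne0$, from a point that has $F>0$ and a nonpositive score. Then:
\begin{enumerate}
\item $F-F'\ge\theta^2\|q_i-z\|^2$ and $F'\le(1-\theta)F$.
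\item $S'=S/(1-\theta)$ for a regular step and $S'=S/(1+\theta)$ for an away step. In both cases the size is $\theta S'$, and $\Phi'\le\Phi$.
\item $(Py')_i\ge\Phi'$, with equality unless an away step makes $y_i'=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z'=z+\theta d$ with $d=\pm(q_i-z)$. The choice of step gives $-\ip zd\ge F$. The line search gives $\ip{z'}d\le0$, with equality unless $\theta$ is at its upper limit. A regular step has $\theta<1$ because $\ip{q_i}d>0$. Part 1 follows from
\[
F-F'=\theta^2\|d\|^2-2\theta\ip{z'}d=-\theta\ip zd-\theta\ip{z'}d.
\]
Part 2 follows from the update formulas and part 1. For part 3, note that $q_i-z'$ equals $(1-\theta)d$ for a regular step and $-(1+\theta)d$ for an away step.
\end{proof}

The classical proofs of $F_t\le1/t$ \cite{Novikoff62,EpelmanF00} bound each $\|q_i\|$ by one. Keeping these norms gives a better result, because long columns are few and using them often makes $\|x_t\|_\infty$ large.

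\begin{proposition}\label{prop.upper}
The iterates of PER and VN satisfy
\begin{equation}\label{eq.trace}
tF_t\le\sum_i(x_t)_i\|q_i\|^2\le m\|x_t\|_\infty.
\end{equation}
Both schemes stop within $9mn^2$ iterations.
\end{proposition}

\begin{proof}
In PER the vector $y=tx_t$ counts how often each index was selected. A step on $j$ raises $\|Py\|^2$ by $2(Py)_j+\|q_j\|^2\le\|q_j\|^2$. Summing gives the first inequality.

In VN, Lemma \ref{lem.step} gives $F'\le(1-\theta)F$ and $F'=\ip{q_j}{z'}\le\theta\|q_j\|^2$. Both also hold if $q_j=0$, since then $F'=0$. Hence
\[
(t+1)F'\le(1-\theta)\,tF+\theta\|q_j\|^2,
\]
and the first inequality follows by induction.

The second inequality holds because $\sum_i\|q_i\|^2=m$. At $t=9mn^2$ we obtain $F_t\le\|x_t\|_\infty/(9n^2)\le\|x_t\|_\infty^2/(9n)$, which implies the cut test.
\end{proof}

The other upper bounds in Theorem \ref{thm.main} come from \cite{PenaS17,Gutman18}, and we recall why they hold. A reduction preserves $z$, so LSP and LSVN have $F_t\le1/t$. For away steps we follow \cite{PenaRS16}. A step that does not empty a coordinate has $\theta\ge F/4$, so it raises $1/F$ by at least $1/4$. Only regular steps enlarge the support, so at least half of the steps are of this kind, and $F_t\le8/t$. It remains to use $\|x_t\|_\infty\ge1/n$, or $\|x_t\|_\infty\ge1/(m+1)$ under limited support.

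\section{Lower Bounds for the Limited Support Procedures}\label{sec.limited}

In both instances of this section every index is safe. The instances are therefore feasible, and a procedure can stop only by finding $Px>0$.

\subsection{Limited Support Perceptron Scheme}

Let $k\ge2$, $kN>12$ and $\epsilon=6/(kN)$. Let $a\in\R^k$ have $\lceil k/2\rceil$ entries equal to $1$ and $\lfloor k/2\rfloor$ entries equal to $1-\epsilon$. Define
\[
A_{k,N}=\{(u,\ip au\one_N):u\in\R^k\}.
\]
Taking $u=e_i$ shows that every index is safe. The projection satisfies
\begin{equation}\label{eq.projA}
P(u,0)=\Big(u-\lambda a,\ \frac\lambda N\one_N\Big),\qquad\lambda=\frac{N\ip au}{1+N\|a\|^2}.
\end{equation}
Indeed, $\ip a{u-\lambda a}=\lambda/N$, and $(a,-\one_N/N)$ is orthogonal to $A_{k,N}$.

\begin{lemma}\label{lem.integer}
If $u\in\mathbb Z^k_+$ is nonzero and $P(u,0)\ge0$, then $\lambda>kN/12$ and $\|u\|_1>k^2N/24$.
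\end{lemma}

\begin{proof}
Put $s=u-\lambda a\ge0$ and suppose that $\lambda\epsilon\le1/2$. If $a_i=1$ and $a_j=1-\epsilon$, then $s_j-s_i\in\lambda\epsilon+\mathbb Z$, so $s_i+s_j\ge\lambda\epsilon$. There are at least $k/3$ disjoint pairs of this kind. Since $\lambda>0$ and $\epsilon<1/2$,
\[
\frac\lambda N=\ip as\ge(1-\epsilon)\frac k3\lambda\epsilon>\frac\lambda N,
\]
a contradiction. Thus $\lambda>1/(2\epsilon)=kN/12$. Finally, $\|u\|_1\ge\lambda\|a\|_1\ge\lambda k/2$.
\end{proof}

\begin{proposition}\label{prop.LSP}
Let $16\le m\le n/2$. On $A_{m,n-m}$ every run of LSP takes more than $m^2n/48$ iterations.
\end{proposition}

\begin{proof}
By \eqref{eq.projA} the last $n-m$ scores stay positive, so only the first $m$ indices are selected. Their columns are linearly independent, so no reduction changes $x$. Lemma \ref{lem.integer} now applies to $x_0$ and to each integer vector $tx_t$ with $t\ge1$.
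\end{proof}

\subsection{Limited Support Von Neumann Schemes}

The next instance has two blocks. The scheme reaches the second block only when $F$ is already small. It must then move a constant amount of weight there in very short steps.

\begin{proposition}\label{prop.LSVN}
Let $16\le m\le n/2$. There is an $m$-dimensional subspace of $\R^n$ with every index safe on which every run of LSVN or LSVNA takes $\Omega(m^2n)$ iterations.
\end{proposition}

\begin{proof}
Put $k=\lfloor m/2\rfloor\ge8$, $N=\lfloor(n-m)/4\rfloor\ge4$ and $M=n-m-N\ge3N$. Let
\[
L=\{(u,v,s\one_M,s'\one_N):u,v\in\R^k,\ \one^Tu=s+s',\ \one^Tv=s-s'\}.
\]
If $m$ is odd, append a summand $\R$. Its index is safe and has score zero until it is selected. The vectors $(e_i,e_j,\one,0)$ and $(e_1+e_2,0,\one,\one)$ show that all other indices are safe.

The vectors $f_1=(\one,\one,k\one,0)$ and $f_2=(\one,-\one,0,k\one)$ lie in $L$. They are orthogonal to each other and to every $(u,v,0,0)$ with $\one^Tu=\one^Tv=0$, and together with those vectors they span $L$. Put $\rho_1=\|f_1\|^{-2}$ and $\rho=\|f_2\|^{-2}$. Then $\rho_1\le\rho/2$ and $\rho\le1/(k^2N)$. For $x=(u,v,0,0)\in\Delta$ with $\beta=\one^Tv$,
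\[
Px=(\tilde u,\tilde v,0,0)+\rho_1f_1+\rho(1-2\beta)f_2,
\]
where a tilde denotes subtraction of the mean.

While $\beta<1/4$, the average score on the $v$ block is $\rho_1-\rho(1-2\beta)<0$, and the $M+N$ trailing scores are positive. So the procedure does not stop, and it selects only among the first $2k$ indices. Their columns are linearly independent, so no reduction changes $x$. It remains to count the steps needed to reach $\beta\ge1/4$.

Consider the iterate at which the $v$ block is first selected. Here $v=0$ and the least score is $\rho_1-\rho$. Therefore $\tilde u+2\rho\one\ge0$, which gives
\[
\|\tilde u\|\le\|\tilde u+2\rho\one\|\le\|\tilde u+2\rho\one\|_1=2k\rho,
\qquad
F\le4k^2\rho^2+\rho_1+\rho\le3\rho.
\]
From then on $\|z\|\le1/8$. For $i\le2k$ we have $\|q_i\|\ge\sqrt{1-1/k}\ge7/8$, so $\|q_i-z\|^2\ge1/2$.

Suppose that $T$ further steps are taken until $\beta\ge1/4$. By Lemma \ref{lem.step} they satisfy $\sum\theta^2\le6\rho$. Each step changes $\beta$ by at most $\theta$, so
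\[
1/4\le\sum\theta\le\sqrt{6\rho T}.
\]
Hence $T\ge k^2N/96=\Omega(m^2n)$.
\end{proof}

\section{Lower Bounds for the Original Procedures}\label{sec.original}

Without reductions, a scheme can spread its weight over many equal or nearly equal columns. This keeps $\|x\|_\infty$ small and delays the cut test.

\subsection{Perceptron and Von Neumann Schemes}

We first work with exact copies of columns in $\R^{n-1}$. We then use one more coordinate to force the desired choice among the copies. Triggering always refers to the factor $3\sqrt n$, so safe indices still never trigger.

Let $L_0$ be a subspace that contains a positive vector, and fix a nonzero $f\in L_0$. For $d\ge2$ and $b\in\R^d_{++}$, put
\[
R=\{(v,\dots,v)\in(\R^d)^M:\ip bv=0\},\qquad L=L_0\oplus R\subseteq\R^{n-1}.
\]
Index the coordinates of $R$ by pairs $(i,l)$, with \emph{class} $i\le d$ and \emph{layer} $l\le M$. Scores do not depend on the layer. Put
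\[
\hat b=(0,b,\dots,b),\qquad\gamma(x)=\ip{\hat b}x/\ip fx.
\]
A sequence of PER or VN steps from $e_1$ is \emph{layered} if each step on an index $(i,l)$ starts from a point with $l-1\le\gamma(x)\le l$.

\begin{lemma}\label{lem.ties}
Fix PER or VN. Suppose that every layered sequence of at most $T$ steps on $L$ ends at a point $x$ with the following properties:
\begin{enumerate}
\item $\ip fx>0$ and $\gamma(x)<M$.
\item No index triggers.
\item If $\ip{\hat b}x>0$, then some score is negative.
\end{enumerate}
Then some subspace of $\R^n$ of dimension $\dim L+1$ contains a positive vector and makes every run take more than $T$ iterations.
\end{lemma}

\begin{proof}
Let $\xi$ and $\zeta$ be supported on the coordinates of $R$, where their $l$-th layers are $(\binom l2-1)b$ and $-lb$ respectively. The vectors $\hat b,\xi,\zeta,e_n$ are orthogonal to $L$. For $\eta>0$ define
\[
f_\eta=f+\eta^3\|f\|^2\xi,\qquad g_\eta=e_n+\eta\hat b+\eta^2\zeta,\qquad
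L_\eta=(L\cap f^\perp)+\spn\{f_\eta,g_\eta\}.
\]
If $p\in L_0$ is positive, then $L_\eta$ contains a vector $p+O(\eta^3)\xi+g_\eta$, which is positive for small $\eta$. As $\eta\to0$, the projection $P_\eta$ onto $L_\eta$ tends to the projection onto $L\oplus\R$.

Let $x\in\Delta$ have $x_n=0$, and let $\alpha$ and $\alpha'$ be the coefficients of $f_\eta$ and $g_\eta$ in $P_\eta x$. Both vectors are orthogonal to $L\cap f^\perp$, and $\ip{f_\eta}{g_\eta}=O(\eta^4)$. Thus, uniformly in $x$,
\[
\alpha=\ip fx/\|f\|^2+O(\eta^3),\qquad\alpha'=\eta\ip{\hat b}x+O(\eta^2).
\]
If $x$ vanishes on the coordinates of $R$, then $\alpha'=O(\eta^4)$. The score of index $n$ is $\alpha'$, and
\begin{equation}\label{eq.perturb}
(P_\eta x)_{(i,l)}=(Px)_{(i,l)}+\eta\alpha'b_i+\eta^3b_i\Big[\big(\tbinom l2-1\big)\ip fx-l\ip{\hat b}x\Big]+O(\eta^4).
\end{equation}
The bracket increases by $\ip fx(l-\gamma(x))$ when $l$ is replaced by $l+1$.

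Suppose that, along a sequence $\eta\to0$, some run on $L_\eta$ stops at a time $t\le T$. Pass to a subsequence on which $t$ and the selected indices $j_0,\dots,j_{t-1}$ are constant. We show by induction on $s\le t$ that the first $s$ steps avoid index $n$ and converge to a layered sequence on $L$. Write $x_s$ for the limit of $x_s^\eta$.

Assume this holds for $s$. If $Px_s$ has a negative entry, then for small $\eta$ the least score of $x_s^\eta$ is negative and is not attained at $n$. Otherwise $\ip{\hat b}{x_s}=0$ by property 3. A selected index keeps positive weight in all later iterates, so no index of $R$ has been selected. Then \eqref{eq.perturb} with $l=1$ and $\alpha'=O(\eta^4)$ gives the same conclusion. By property 2 and continuity, the cut test also fails at $x_s^\eta$. Hence $s<t$ and $j_s\ne n$.

By continuity $j_s$ minimizes $Px_s$. If $j_s=(i,l)$, compare its score with those of the neighboring layers in \eqref{eq.perturb}. Together with $0\le\gamma(x_s)<M$, this gives $l-1\le\gamma(x_s)\le l$. The step length is continuous at the limit because $\|q_{j_s}-z\|^2\ge F>0$. This completes the induction. At $s=t$ it yields $t<t$, a contradiction.
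\end{proof}

\begin{proposition}\label{prop.orig}
Let $16\le m\le n/2$. For each of PER and VN there is a feasible instance of dimension $m$ in $\R^n$ on which every run takes $\Omega(mn^2)$ iterations.
\end{proposition}

\begin{proof}
In each case we check the hypotheses of Lemma \ref{lem.ties}, with $\dim L=m-1$.

\medskip\noindent\emph{Case 1 (PER).} Put $k=m-2$, $M=\lfloor n/8\rfloor$ and $N=n-1-k-2M\ge n/4$. Take $L_0=A_{k,N}$ and $b=(1,\sqrt2)$. Let $f$ be the multiple of $(a,\|a\|^2\one_N)$ for which $\ip f{(u,0)}$ is the number $\lambda$ in \eqref{eq.projA}.

Work with the integer vector $y=tx_t$, and with $y=e_1$ at time zero. As in Proposition \ref{prop.LSP}, the last $N$ indices of $L_0$ are never selected. The first step into $R$ can occur only when all scores are nonnegative. By Lemma \ref{lem.integer}, this does not happen at time zero, and when it happens $\lambda>kN/12$.

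Since $\sqrt2$ is irrational, the projection of $y$ onto $R$ is nonzero from then on. It therefore has a negative entry. This gives property 3 and shows that $L_0$ receives no further steps, so $\lambda$ stays fixed.

Each step into $R$ raises $\gamma$ by $1/\lambda$ or $\sqrt2/\lambda$. So property 1 holds for $T=\lfloor kNM/17\rfloor=\Omega(mn^2)$. Also, each layer receives at most $\lambda+1<3\lambda$ steps. By \eqref{eq.projA} we have $\sqrt n\|(Py)^+\|\ge\lambda$, so no index of $R$ triggers. The indices of $L_0$ are safe, and property 2 follows.

\medskip\noindent\emph{Case 2 (VN).} Put $k=m-1$, $M=\lfloor(n-1)/(2k)\rfloor$ and $N=n-1-kM$. Then $N\ge kM\ge(n-1)/4$. Take $L_0=\spn\{\one_N\}$, $f=k\one_N$ and $b=\one_k$.

The scores on $L_0$ stay positive, so we may scale $y$ to have $y_1=1$ throughout. Let $W\in\R^k$ list the total weights of the classes. Its mean is $\gamma=(S-1)/k$. Put $w=W-\gamma\one$. Then class $i$ has score $w_i/M$, and
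\[
\|Py\|^2=1/N+\|w\|^2/M.
\]
By Lemma \ref{lem.step}, $\Phi\le1/N$. A step on class $j$ thus ends with $w_j'=M\Phi'\in(0,1/k]$, which gives property 3. The step lowers the other entries of $w$, so $\max_iw_i\le1/k$ always. A direct computation gives
\[
\|w'\|^2-\|w\|^2=\frac{(w_j')^2-w_j^2}{1-1/k}.
\]
Since $w_j=\min_iw_i$, the norm can increase only when every $|w_i|\le1/k$. Consequently $\|w\|^2\le\frac1k+\frac1{k(k-1)}=\frac1{k-1}$ at all times. As $k\ge15$, it follows that $\|w\|_\infty\le1/3$ and $\|Py\|^2\le3/(kM)$, and that each step has size $(w_j'-w_j)/(1-1/k)\le1/2$.

A step on $(i,l)$ starts with $l-4/3\le W_i\le l$. So this coordinate never accumulates more than $4/3+1/2<3$. By \eqref{eq.witness} with $p=(\one_N,0)$ we have $\sqrt n\|(Py)^+\|\ge1$, and property 2 follows.

Property 1 holds while $S\le kM$. At the first iterate with $S\ge kM/2$ we have $F\le12/(kM)^3$. The steps from there to the first iterate with $S>kM$ satisfy
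\[
\sum\theta=\sum\frac{S'-S}{S'}\ge\frac{kM/2-1/2}{kM+1/2}\ge\frac13.
\]
They also satisfy $\sum\theta^2\le24/(k^3M^2)$, by Lemma \ref{lem.step} and $\|q_j-z\|^2\ge\|q_j\|^2\ge1/(2M)$. By Cauchy--Schwarz there are at least $k^3M^2/216=\Omega(mn^2)$ of them. We take $T$ to be the largest integer below this number.
\end{proof}

\subsection{Von Neumann with Away Steps Scheme}

Inequality \eqref{eq.trace} holds because each step on a long column leaves weight there. Away steps can remove that weight again. Our last instance exploits this in two stages. The first stage spreads the weight over order $\sqrt n$ and then order $n$ coordinates, and brings $F$ down to order $n^{-3}$. In the second stage, progress requires filling and draining two long columns over and over.

\begin{proposition}\label{prop.VNA}
Let $9\le m\le n/2$, with $n$ larger than an absolute constant. There are an infeasible instance of dimension $m$ in $\R^n$ and a tie-breaking rule for which VNA takes $\Omega(n^3)$ iterations.
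\end{proposition}

\paragraph{The instance.}
Put $\ell=\lfloor\sqrt n/512\rfloor$ and assume $\ell\ge6$. For $h=0,1,2$ put $N_h=\ell^h$ and $\delta_h=1/(N_h\sqrt n)$. Let $K_h\subseteq\R^{2N_h+1}$ be the plane with orthonormal basis
\[
\Big(\delta_h\one_{N_h},\ \delta_h\one_{N_h},\ \sqrt{1-2N_h\delta_h^2}\Big),\qquad
\frac1{\sqrt{2N_h}}(\one_{N_h},-\one_{N_h},0).
\]
With $N=N_2$, let
\[
G=\{(a\one_N,-a\one_N,u_1,u_2,w\one_N):u_1+u_2=12a+w\},
\]
where $a,u_1,u_2,w$ are scalars. Take $L=K_0\oplus K_1\oplus K_2\oplus G\oplus\R^{m-9}$, padded with zero coordinates to lie in $\R^n$. Because of $G$, it contains no positive vector.

The first two groups of coordinates in each $K_h$ and in $G$ are its two \emph{classes}. Columns in the same class are equal. The coordinates $u_1$ and $u_2$ are the \emph{decoys}. They are safe, since $G$ contains $(0,0,1,0,\one)$ and $(0,0,0,1,\one)$.

Suppose $y\ge0$ is supported on classes and decoys. In any one summand, let $Y^\pm$ be the total weights of the two classes and let $Y=Y^++Y^-$. In $K_h$ the last score is nonnegative, and the class scores are
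\begin{equation}\label{eq.block}
\mu\pm\frac{Y^+-Y^-}{2N_h},\qquad\mu=\delta_h^2Y.
\end{equation}
In $G$, denote the scores by $\pm a,u_1,u_2,w$ and the total decoy weight by $(2N+1)\nu$. The vector $y-Py$ is orthogonal to $(0,0,1,1,2\one)$ and $(\one,-\one,0,0,-12\one)$, which lie in $G$. With $\kappa=24N/(2N+1)\in[10,12]$, this gives
\begin{equation}\label{eq.gadget}
w=\nu-\frac{12a}{2N+1},\qquad u_1+u_2=\kappa a+\nu,\qquad Y^+-Y^-=(2N+6\kappa)a-12N\nu.
\end{equation}
Since $(0,0,1,-1,0)\in G$, the decoy of larger weight has the larger score, and decoy columns have $\|q_i\|^2\ge1/2$. By \eqref{eq.block} and \eqref{eq.gadget}, all class columns have $\|q_i\|^2\ge1/(4N)$.

\paragraph{The tie-breaking rule.}
A summand is \emph{entered} when one of its indices is first selected. We break ties as follows, and arbitrarily otherwise.
\begin{enumerate}
\item If the least score is zero, a regular step goes to a class of the first of $K_1,K_2$ not yet entered. If both have been entered, it goes to a class of $G$.
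\item The last $N$ indices of $G$ are never selected.
\item Within a class, a regular step uses a coordinate of least weight, and an away step uses one of greatest weight.
\end{enumerate}
Rule 1 is legal because a summand without weight has zero scores, and a least score of zero forces $a=0$. Rule 2 is legal because $w\ge-|a|$. Under these rules only classes and decoys are ever selected.

\paragraph{The first stage.}
Write $x(K_h)$ for the weight of $x$ on the coordinates of $K_h$. The first basis vectors of the $K_h$ and \eqref{eq.witness} give
\begin{equation}\label{eq.own}
\sqrt n\|(Px)^+\|\ge\max_h\frac{x(K_h)}{N_h},\qquad F\ge\sum_h\delta_h^2\,x(K_h)^2.
\end{equation}
Hence, if $K_0,\dots,K_h$ together carry weight $\omega$,
\begin{equation}\label{eq.total}
\sqrt n\|(Px)^+\|\ge\frac\omega{2N_h},\qquad F\ge\frac{\omega^2\delta_h^2}2.
\end{equation}

\begin{lemma}\label{lem.spread}
The following hold for this run of VNA:
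\begin{enumerate}
\item Just before the summand following $K_h$ is entered, $\delta_h^2/2\le F\le2\delta_h^2$.
\item No index of $K_0$, $K_1$ or $K_2$ ever triggers.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The lower bound is \eqref{eq.total}. At this moment all scores are nonnegative, and $K_h$ has already received a step. (For $h=0$, note that $e_1$ has a negative score in $K_0$.) By Lemma \ref{lem.step}, the last such step left a class score that is at least the current $\Phi$. The two class scores sum to $2\mu$, so $\Phi\le2\mu\le2\delta_h^2S$.

\medskip
2. For $K_0$ this follows from \eqref{eq.own}. Fix $h\in\{1,2\}$. Scale $y$ so that $S=1$ just before $K_h$ is entered, and let $\Phi_0$ be the value of $\Phi$ then. Part 1 gives
\[
\delta_h^2\le\Phi_0/2,\qquad s_0:=4N_h\Phi_0\le\frac1{100N_h}.
\]
A regular step in $K_h$ raises one class score to $\Phi'\le\Phi_0$ and lowers the other. Until the first away step in $K_h$, both scores are thus at most $\Phi_0$. They are at least $-\Phi_0$ because $\mu\ge0$. During this time, by \eqref{eq.block}, each step in $K_h$ has size at most $s_0$ and $|Y^+-Y^-|\le s_0$. By rule 3, weights within a class differ by at most $s_0$.

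We claim that all steps are regular steps in $K_h$ until $Y>1/4$. The entering step was preferred to an away step. So just before it, all scores were nonnegative and those on the support were below $2\Phi_0$. Suppose the claim has held so far and $0<Y\le1/4$. Then $\|Py\|^2\ge\Phi_0$ and $S=1+Y$, so $\Phi\ge\frac45\Phi_0$. Also $\mu\le\Phi_0/8$. The class scores are $\Phi$ and $2\mu-\Phi<0$, and the scores outside $K_h$ are unchanged. Since
\[
\Phi-(2\mu-\Phi)>2\Phi_0-\Phi,
\]
the next step is again a regular step in $K_h$. This proves the claim.

Up to and including the first iterate with $Y>1/4$, each $x_i$ in $K_h$ is at most $Y/N_h+s_0<1/N_h$. By \eqref{eq.total} it does not trigger. At that iterate every class coordinate of $K_h$ has weight at least $(1/8-s_0)/N_h-s_0\ge s_0$. Hence
\begin{equation}\label{eq.ratio}
\text{weights within a class of $K_h$ are within a factor $2$ of each other.}
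\end{equation}
This remains true until the first away step in $K_h$.

We show by induction that each away step in $K_h$ preserves \eqref{eq.ratio} and leaves both class scores nonnegative. By rule 1, no regular step in $K_h$ can then follow. An away step uses the larger class score $g$. It is chosen only if $g-\Phi\ge\Phi-(2\mu-g)$, that is, $\mu\ge\Phi$. Its size is at most $2N_hg$, because the new score is nonnegative.

For the first away step, $g\le\Phi_0$, so the size is at most $s_0/2$. For later ones, $g\le2\mu$, so the size is at most $4Y/(nN_h)$, while the selected coordinate has weight at least $Y/(2N_h)$. In both cases the step removes at most half of the greatest weight in the class. So \eqref{eq.ratio} persists and $\mu'\ge\mu/2$. The new class scores are $\Phi'$ and $2\mu'-\Phi'\ge\mu-\Phi\ge0$, which completes the induction.

Finally, \eqref{eq.ratio} gives $x_i\le2x(K_h)/N_h$, and \eqref{eq.own} shows that $i$ does not trigger.
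\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.VNA}]
The run is finite, so by Lemma \ref{lem.spread} it enters $G$. Scale $y$ so that $S=1$ just before this happens. Put $\delta=\delta_2$ and $\beta=x(G)$. The \emph{second stage} lasts from this iterate to the first one with $\beta\ge1/5$, or to the end of the run if there is none. A \emph{class step} now means a step on a class of $G$. Class steps are regular, because an away step would require $|a|-\Phi\ge\Phi+|a|$.

\medskip\noindent\emph{The run does not stop in the second stage.} We have $F\le2\delta^2$, so each selected column has $\|q_i-z\|\ge1/(4\sqrt N)$. Lemma \ref{lem.step} gives
\[
\theta\le4\sqrt{2N}\,\delta\le\frac1{90N}.
\]
Hence $\beta\le1/4$ throughout the stage, and \eqref{eq.total} gives $F\ge\delta^2/4$. By Lemma \ref{lem.step}, $\prod(1-\theta)\ge1/8$ over the stage. Therefore
\begin{equation}\label{eq.scale}
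1/8\le S\le8,\qquad\phi\le\Phi\le64\phi,\qquad\text{where }\phi=\delta^2/32.
\end{equation}
Every step has size at most $8/(90N)$. By rule 3, each class coordinate of $G$ satisfies
\[
x_i\le\frac1{4N}+\frac{64}{90N}<\frac9{8N}\le3\sqrt n\|(Px)^+\|,
\]
where the last inequality is \eqref{eq.total}. The decoys are safe, so no index triggers. The stage therefore ends with $\beta\ge1/5$.

\medskip\noindent\emph{Class steps require decoy steps.} By \eqref{eq.gadget}, a class step leaves $\nu$ unchanged and has size at most $4N|a'-a|$. Between two class steps, $a$ changes by at most six times the change in $\nu$, in absolute value. Just before a class step the least score is $-|a|$, and we have two implications:
\begin{equation}\label{eq.signs}
a<0\ \Rightarrow\ \nu\ge8|a|,\qquad\qquad a>0\text{ and }\nu>0\ \Rightarrow\ a<\Phi/2.
\end{equation}
The first follows from $\kappa a+\nu=u_1+u_2\ge-2|a|$. For the second, some decoy in the support has score at least $(\kappa a+\nu)/2\ge5a$. The regular step was preferred, so $5a-\Phi<\Phi+a$.

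Let the stage contain $J$ class steps, and let $a_r,\nu_r,\Phi_r$ be the values just before the $r$-th one. Put $d_r=|\nu_{r+1}-\nu_r|$ and $D=\sum_{r=1}^{J-1}d_r$. Just after the $r$-th class step, $|a|=\Phi'\ge\Phi_{r+1}$, and $a$ has the sign opposite to $a_r$ if $a_r\ne0$. We claim that
\[
d_r+d_{r+1}>\phi/12\qquad(1\le r\le J-2).
\]
Otherwise $a$ moves by at most $\phi/2$ in each of these two intervals. Then $|a_{r+1}|\ge\Phi_{r+1}/2$ and $|a_{r+2}|\ge\Phi_{r+2}/2$, and the two values have opposite signs. At the negative one, \eqref{eq.signs} gives $\nu\ge4\phi$. Since $d_{r+1}\le\phi/12$, we have $\nu>0$ at the positive one, which contradicts \eqref{eq.signs}.

Summing the claim gives $J\phi\le2\phi+24D$. As $a_1=0$, the $r$-th class step has size at most $4N(128\phi+6d_{r-1})$, where $d_0=0$. So the total weight $Y$ of the classes of $G$ satisfies
\[
Y\le4N(128J\phi+6D)=O(N\phi+ND).
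\]

\medskip\noindent\emph{Counting decoy steps.} Let $V$ be the total size of the decoy steps in the stage. Both $(2N+1)D$ and the final decoy weight are at most $V$. At the end of the stage, \eqref{eq.scale} gives
\[
1/40\le\beta S=O(N\phi+V).
\]
Since $N\phi\to0$ as $n\to\infty$, we obtain $V=\Omega(1)$.

Over the decoy steps, Lemma \ref{lem.step} gives $\sum\theta\ge V/8$. It also gives $\sum\theta^2\le8\delta^2$, because $\|q_i-z\|\ge1/2$ for a decoy. By Cauchy--Schwarz the number of decoy steps is at least
\[
\frac{V^2}{512\,\delta^2}=\Omega(N^2n)=\Omega(n^3).\qedhere
\]
\end{proof}

Propositions \ref{prop.LSP}--\ref{prop.VNA} and the upper bounds of Section \ref{sec.upper} prove Theorem \ref{thm.main}. The finitely many small values of $n$ excluded from Proposition \ref{prop.VNA} affect only the implied constant.

\section{Extensions}\label{sec.ext}

We do not know whether the $\Omega(n^3)$ bound for fixed $m$ can be made independent of tie-breaking. Our proof needs away steps to drain a class evenly, and the perturbation in Lemma \ref{lem.ties} does not enforce this.

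Our bounds concern one call to the basic procedure. It remains to determine whether a constant fraction of the calls in a full run of the rescaling algorithm can be this slow. The corresponding table for the semidefinite cone, where limited rank takes the place of limited support, is also left open here.

\end{document}
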